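# Short proofs for envy-freeness and relaxed stability under lower quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hospital Residents problem with Lower Quotas (HRLQ), both sides have strict preferences and each hospital requires a minimum number of residents. Stability may be incompatible with these requirements, so Krishnaa, Limaye, Nasre and Nimbhorkar studied two weaker notions. They showed that largest feasible *envy-free* matchings and largest feasible *relaxed stable* matchings are NP-hard to compute and to approximate closely. They also showed that every feasible instance has a feasible relaxed stable matching, and that a largest one can be approximated within $3/2$.

We give short proofs of these three theorems. A single reduction from CNF formulas yields the hardness theorem for envy-freeness, and excludes every constant factor unless $\mathsf P=\mathsf{NP}$. A symmetry between residents and hospitals replaces the case analysis in the hardness proof for relaxed stability. Existence and the factor $3/2$ follow from releasing residents into the ordinary Gale–Shapley algorithm and adding two inequalities.

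## 1 Introduction

A hospital may need a minimum number of residents in order to operate, and it can happen that no stable matching supplies them. One must then tolerate some instability, and it is natural to ask how many residents can be matched. Krishnaa, Limaye, Nasre and Nimbhorkar [14] studied this question for two relaxations of stability. This paper simplifies the proofs of their main results.

An HRLQ instance is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ on residents $\mathcal R$ and hospitals $\mathcal H$. Each vertex $x$ has a strict preference order $>_x$ on its neighbors. Each hospital $h$ has integer quotas $0\le q^-(h)\le q^+(h)$, displayed as $[q^-(h),q^+(h)]$.

A *matching* $M\subseteq E$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. An unmatched resident has $M(r)=\bot$, which she ranks below all her neighbors. A hospital is *full* if $|M(h)|=q^+(h)$. The matching is *feasible* if $|M(h)|\ge q^-(h)$ for all $h$, and the instance is feasible if it has such a matching.

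**Definition 1 (Stability and envy).** An edge $(r,h)$ *blocks* $M$ if $h>_r M(r)$ and either $h$ is not full or $r>_h r'$ for some $r'\in M(h)$. We then call $r$ a *blocking resident*, and say that she *envies* each such $r'$. A matching is *stable* if no edge blocks it, and *envy-free* if no resident envies another.

**Definition 2 (Relaxed stability [14]).** A matching $M$ is *relaxed stable* if every blocking resident is matched and each set $M(h)$ contains at most $q^-(h)$ blocking residents.

A more demanding variant is also in use (see [18, Definition 3], where it is attributed to [15]). It requires every blocking resident to be matched to a hospital $h$ with $|M(h)|\le q^-(h)$. We call such matchings *strictly relaxed stable*. They are relaxed stable, and the two notions agree when all quotas are at most one.

The problems MAXEFM and MAXRSM ask for a largest feasible matching that is envy-free or relaxed stable, respectively. MIN-UR-EFM asks for a feasible envy-free matching with the fewest unmatched residents. All approximation algorithms are required to run in polynomial time.

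**Our contributions:** Theorems 3, 4 and 5 below contain Theorems 4, 9 and 10 of [14], respectively, and no lemma of [14] is assumed. We do not revisit that paper's algorithms for envy-free matchings or its parameterized results.

**Results on envy-freeness:** Part (II) of the next theorem is stated in [14] for the factor $21/19$ under restriction (b).

**Theorem 3.** *Restrict the instances in either one of the following ways: (a) each resident lists at most two hospitals, or (b) all quotas are at most one. Then:*

*(I) MAXEFM and MIN-UR-EFM are NP-hard. Unless $\mathsf P=\mathsf{NP}$, MIN-UR-EFM cannot be approximated within any factor.*

*(II) Unless $\mathsf P=\mathsf{NP}$, MAXEFM cannot be approximated within any constant factor.*

**Results on relaxed stability:** Here a constant factor is attainable, though not one arbitrarily close to $1$.

**Theorem 4.** *MAXRSM is NP-hard. Unless $\mathsf P=\mathsf{NP}$, it cannot be approximated within any constant smaller than $(6-\sqrt2)/4\approx1.146$, and in particular not within $21/19$. Both statements hold when all quotas are at most one.*

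**Theorem 5.** *Every feasible HRLQ instance has a feasible, strictly relaxed stable matching $M$ such that $|N|\le\frac32|M|$ for every relaxed stable matching $N$. Such an $M$ can be computed in polynomial time.*

Thus the $3/2$-approximation holds under either definition of relaxed stability. Table 1 compares the proofs.

| Result | Proof in [14] | Proof here |
|---|---|---|
| Theorem 3 | Three reductions, one with five matching patterns | One reduction and standard cloning |
| Theorem 4 | Seven matching patterns and chains of gadgets | The same gadget and one symmetry argument |
| Theorem 5 | Proposals with priority levels, cloned hospitals, augmenting paths | Ordinary proposals and two inequalities |

*Table 1. The original proofs and their replacements.*

**Related work:** Yokoi [20] characterized the instances that admit a feasible envy-free matching. Our reduction for Theorem 3 reuses a device from [14]: a resident who is sent to fill a lower quota keeps lower-ranked residents out of her first choice. Cloning is classical [8], and Limaye [16] notes its use in this setting.

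The gadget for Theorem 4 is the one in [14], which follows a template of Halldórsson et al. [9]. Only its analysis is new here. The larger constant comes from a later hardness result for independent sets. Makino, Miyazaki and Yokoi [17] obtained the same improvement for stable marriage with one-sided ties.

Theorem 5 has been extended to ties and two-sided lower quotas by Csáji [2] and by Nasre, Nimbhorkar and Ranjan [18]. Csáji replaces edges by parallel copies whose number grows with the number of critical (lower-quota) vertices, and uses alternating paths to analyze both the lower quotas and the ratio. Nasre et al. use a hierarchy of proposal levels and a cloned graph. Our proof needs none of these devices, but does not cover those extensions.

The idea of starting from a feasible matching and letting displaced residents propose comes from [14], which credits Király [13]. Our release rule resembles the treatment of first proposals by Goko et al. [7], who also use counting arguments, for a different objective. Our comparisons are with the arXiv version [14]. We know the journal version [15] only through later accounts of it.

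*Organization of the paper:* Section 2 proves Theorem 3. Section 3 proves Theorems 4 and 5, independently of each other and of Section 2. Section 4 concludes.

## 2 Envy-freeness: Hardness and Inapproximability

We work under restriction (a), and pass to restriction (b) at the end of the section.

### 2.1 Hardness of MAXEFM and MIN-UR-EFM

Let $\varphi$ be a CNF formula on $n$ variables whose clauses are nonempty sets of literals. Let $w$ be the sum of the clause sizes. Call a partial truth assignment *safe* if every clause has a literal that is true or unassigned.

**Reduction:** Fix an integer $L\ge1$. Create a hospital $h_\ell$ for each of the $2n$ literals $\ell$, and a hospital $x_C$ for each clause $C$. Create a *clause-resident* $r_{C,\ell}$ for each clause $C$ and each $\ell\in C$. Create $L$ *variable-residents* $d_{v,1},\dots,d_{v,L}$ for each variable $v$. Every upper quota equals the total number of residents, $q=w+Ln$, so it can never be exceeded.

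**Preference lists:** Within each group of residents below, the order is arbitrary.

$$
\begin{array}{lll}
r_{C,\ell}:\ h_\ell,\ x_C &\qquad& [0,q]\ \ h_\ell:\ \text{its clause-residents, then its variable-residents}\\[2pt]
d_{v,i}:\ h_v,\ h_{\neg v} && [1,q]\ \ x_C:\ \text{its clause-residents}
\end{array}
$$

**Lemma 6.** *A safe assignment to $k$ variables yields a feasible envy-free matching of size $w+Lk$. Conversely, from a feasible envy-free matching $M$ one can compute in polynomial time a safe assignment to some number $k$ of variables with $|M|\le w+Lk$.*

*Proof.* Given a safe assignment, *open* every $x_C$, and open $h_\ell$ exactly when $\ell$ is false. Send each resident to the best open hospital on her list, if there is one. Every hospital that she prefers to her outcome is empty, so she envies nobody. Each clause $C$ has a literal $\ell$ that is not false, and then $r_{C,\ell}$ goes to $x_C$. Hence the matching is feasible. It matches all $w$ clause-residents, and it matches $d_{v,i}$ exactly when $v$ is assigned.

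Conversely, for each variable that has a variable-resident matched in $M$, choose one such resident. If she is matched to $h_\ell$, make $\ell$ false. Leave the other variables unassigned. If $k$ variables are assigned, then $|M|\le w+Lk$.

To see that this assignment is safe, take a clause $C$. By feasibility, some $r_{C,\ell}$ is matched to $x_C$. She would envy any variable-resident in $M(h_\ell)$. So there is none, and $\ell$ is not false. ∎

The empty assignment is safe, so the instance always has a feasible envy-free matching.

Take $L=1$. By Lemma 6, some feasible envy-free matching matches all residents if and only if $\varphi$ is satisfiable. Satisfiability is NP-hard [10], so both problems are NP-hard. An approximation algorithm for MIN-UR-EFM, whatever its factor, must leave nobody unmatched when the optimum is zero. It would therefore decide satisfiability. This proves Theorem 3(I) under (a).

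### 2.2 Inapproximability of MAXEFM

Write $\alpha(\Gamma)$ for the size of a largest independent set in a graph $\Gamma$.

**Proposition 7 (Arora and Safra [1]).** *Unless $\mathsf P=\mathsf{NP}$, a largest independent set cannot be approximated within any constant factor.*

Given a nonempty graph $\Gamma$, apply the same reduction, with $L=w$, to

$$\varphi=\bigwedge_{v\in V(\Gamma)}(v)\ \wedge\bigwedge_{uv\in E(\Gamma)}(\neg u\vee\neg v).$$

The safe assignments are exactly those that make an independent set true and leave all other variables unassigned. By Lemma 6, the optimum of MAXEFM is $w(1+\alpha(\Gamma))$, and a $\rho$-approximate matching yields an independent set $I$ with

$$1+|I|\ \ge\ \frac{1+\alpha(\Gamma)}{\rho}.$$

If $I$ is empty, replace it by a single vertex. Then $2|I|\ge 1+|I|\ge\alpha(\Gamma)/\rho$, so $I$ is a $2\rho$-approximation. Proposition 7 now gives Theorem 3(II) under (a).

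### 2.3 Quotas at most one

Replace each hospital $h$ by clones $h^1,\dots,h^{q^+(h)}$, each with upper quota $1$ and the preference list of $h$. The first $q^-(h)$ clones have lower quota $1$, and the rest have lower quota $0$. In each resident's list, replace $h$ by $h^1,\dots,h^{q^+(h)}$ in this order. For the instances above, this takes polynomial time.

**Lemma 8.** *A feasible envy-free matching of either instance can be converted in polynomial time into one of the other instance that matches the same residents.*

*Proof.* Given $M$ in the original instance, send the resident whom $h$ ranks $i$-th in $M(h)$ to $h^i$. This meets the lower quotas and creates no envy within $M(h)$. Any other envy would already be present in $M$.

In the other direction, merge the clones of each hospital. The quotas are met, and any envy after merging was present before. ∎

Both parts of Theorem 3 therefore carry over from (a) to (b), which completes its proof.

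## 3 Relaxed Stability

### 3.1 NP-hardness and inapproximability of MAXRSM

Our analysis rests on the following classical fact, in which lower quotas play no role.

**Proposition 9 (Rural Hospitals Theorem [6, 19]).** *All stable matchings of an instance with strict preferences match the same set of residents.*

**Reduction:** Let $\Gamma$ be a graph on $n$ vertices. For each vertex $v$, with neighbors $u_1,\dots,u_d$, create residents $a_v,b_v,c_v$ and hospitals $A_v,B_v,C_v$ with the lists below. This is the gadget of [14], renamed to display its symmetry.

$$
\begin{array}{lll}
a_v:\ B_v &\qquad& [0,1]\ \ A_v:\ b_v\\[2pt]
b_v:\ C_v,\ B_{u_1},\dots,B_{u_d},\ A_v && [0,1]\ \ B_v:\ c_v,\ b_{u_1},\dots,b_{u_d},\ a_v\\[2pt]
c_v:\ B_v,\ C_v && [1,1]\ \ C_v:\ c_v,\ b_v
\end{array}
$$

The *mirror map* exchanges $a_v\leftrightarrow A_v$, $b_v\leftrightarrow B_v$ and $c_v\leftrightarrow C_v$ for all $v$. Once the edges $(c_v,C_v)$ are deleted, it preserves all preference lists.

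**Lemma 10.** *A largest feasible relaxed stable matching has size $2n+\alpha(\Gamma)$.*

*Proof.* Given an independent set $I$, take the edges

$$(a_v,B_v),\ (b_v,A_v),\ (c_v,C_v)\ \text{ for }v\in I,\qquad (b_v,C_v),\ (c_v,B_v)\ \text{ for }v\notin I.$$

This matching is feasible and has size $2n+|I|$. Residents matched to a hospital $C_v$ are allowed to block. The only other residents who miss their first choice are $a_v$ for $v\notin I$ and $b_v$ for $v\in I$. Since $I$ is independent, every hospital they would prefer is a $B_u$ with $u\notin I$ or a $C_u$ with $u\in I$. Each of these holds its first choice, so the matching is relaxed stable.

Conversely, let $M$ be relaxed stable. Delete every edge $(c_v,C_v)$ from the instance, and when that edge lies in $M$, delete its two endpoints too. Let $G'$ and $M'$ be what remains of the instance and of $M$.

We claim that $M'$ is stable in $G'$. Every surviving vertex keeps its partner, so an edge $(r,h)$ that blocks $M'$ also blocks $M$. Relaxed stability then forces $M(r)=C_v$ for some $v$. Since $r$ survived, $r=b_v$. But $C_v$ is the first choice of $b_v$, so she cannot block.

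The mirror map preserves $G'$ and its preferences, and all upper quotas are $1$. Hence the mirror image of $M'$ is also stable in $G'$. That image matches $a_v$ exactly when $M'$ matches $A_v$. By Proposition 9, therefore, $M'$ matches $a_v$ if and only if it matches $A_v$.

Let $I=\{v: a_v\text{ is matched}\}$. For each $v\in I$, the matching $M'$ contains both $(a_v,B_v)$ and $(b_v,A_v)$. If $u,v\in I$ were adjacent, then $(b_u,B_v)$ would block $M'$. So $I$ is independent, and counting matched residents gives $|M|\le 2n+|I|\le 2n+\alpha(\Gamma)$. ∎

Computing $\alpha(\Gamma)$ is NP-hard [10], so MAXRSM is NP-hard. For inapproximability we use known gaps for independent sets.

**Proposition 11.** *For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(\Gamma)\ge(\beta-\varepsilon)n$ from those with $\alpha(\Gamma)\le(\gamma+\varepsilon)n$, in each of these cases:*

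*(i) $\beta=1/3$ and $\gamma=1/9$ (Dinur and Safra [4]);*

*(ii) $\beta=1-1/\sqrt2$ and $\gamma=0$ (Khot, Minzer and Safra [12], completing [11, 3]).*

Let $1\le\rho<(2+\beta)/(2+\gamma)$, and choose $\varepsilon$ so small that $(2+\beta-\varepsilon)/\rho>2+\gamma+\varepsilon$. By Lemma 10, the size of a $\rho$-approximate solution of MAXRSM distinguishes the two kinds of graph.

Case (i), which is the input used in [14], excludes every factor below $21/19$. Case (ii) excludes every factor below $(6-\sqrt2)/4$, including $21/19$ itself. This proves Theorem 4.

### 3.2 A 3/2-approximation algorithm for MAXRSM

Recall how the Gale–Shapley algorithm [5] builds a matching $S$, starting from $S=\emptyset$. In a *proposal step*, a resident who is unmatched in $S$ joins the best hospital $h$ on her list that she has not yet tried. If $h$ now has more than $q^+(h)$ residents, it rejects the worst of them. Two facts are immediate, whatever the order of the steps:

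- No step decreases $|S(h)|$.
- Once $h$ has rejected $r$, the set $S(h)$ always consists of $q^+(h)$ residents whom $h$ prefers to $r$.

We maintain a second matching $P$, whose residents are held in reserve for the lower quotas. A resident is *free* if she is not matched in $P$. Only free residents propose, and the proposal steps take no account of the places used by $P$.

> **Algorithm 1**
>
> 1. Let $P$ be any feasible matching, and let $S=\emptyset$.
> 2. Continue the proposal steps on $S$ until no free resident can make one.
> 3. If some $(r,h)\in P$ has $|P(h)|+|S(h)|>q^-(h)$, delete this one edge from $P$ and return to line 2.
> 4. Output $M=P\cup S$.

Line 1 is a maximum flow computation in which each hospital $h$ has capacity $q^-(h)$. There are at most $|E|$ proposal steps and $|\mathcal R|$ deletions, so the running time is polynomial. From now on, "free" refers to the final $P$.

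**Lemma 12.** *The output $M$ is a feasible, strictly relaxed stable matching, and it has the following property.*

$(\ast)$ *If $r$ is free and $h>_rM(r)$, then $h$ is full in $M$, and all residents of $M(h)$ are free and preferred by $h$ to $r$.*

*Proof.* The inequality $|P(h)|+|S(h)|\ge q^-(h)$ holds after line 1, and lines 2 and 3 preserve it. At termination it is an equality whenever $P(h)\neq\emptyset$. For every other hospital, $M(h)=S(h)$ has size at most $q^+(h)$. No resident appears in both $P$ and $S$, so $M$ is a feasible matching.

If $r$ is free and $h>_r M(r)$, then $h$ has rejected $r$. So $S(h)$ consists of $q^+(h)$ residents better than $r$. Since $M$ is a matching, $M(h)=S(h)$. This proves $(\ast)$.

By $(\ast)$, no free resident blocks $M$. Every other resident lies in some $P(h)$, and then $|M(h)|=q^-(h)$. Hence $M$ is strictly relaxed stable. ∎

For the ratio we bound $|N|$ twice. The blocking edge in the second bound is the one that [14] uses to exclude augmenting paths of length three.

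**Lemma 13.** *Every relaxed stable matching $N$ satisfies $2|N|\le3|M|$.*

*Proof.* Let $U$ be the set of residents matched in $N$ but not in $M$, and put

$$F=\{N(u):u\in U\},\qquad X=\bigcup_{h\in F}M(h).$$

The residents of $U$ are free and unmatched in $M$. By $(\ast)$, every hospital of $F$ is therefore full in $M$. Hence $|U|\le\sum_{h\in F}q^+(h)=|X|$, and so

$$|N|\le|M|+|X|.\tag{1}$$

We next show that $N$ assigns at most $|M(g)|$ residents of $U\cup X$ to any hospital $g$. This is clear if $g$ is full in $M$, so suppose that it is not.

Let $r\in N(g)\cap(U\cup X)$. Since $g\notin F$, we have $r\notin U$. Thus $r\in M(h)$, where $h=N(u)$ for some $u\in U$, and $h\ne g$. Applying $(\ast)$ to $u$ and $h$ shows that $r$ is free and $r>_h u$. As $r$ is free and $g$ is not full, $(\ast)$ rules out $g>_r h$. So $h>_r g=N(r)$, and $(r,h)$ blocks $N$. By relaxed stability, $N(g)$ contains at most $q^-(g)\le|M(g)|$ such residents $r$, as claimed.

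Summing over $g$, we see that $N$ matches at most $|M|$ residents of $U\cup X$. Every other resident matched in $N$ is one of the $|M|-|X|$ residents outside $X$ that $M$ matches. Therefore

$$|N|\le2|M|-|X|.\tag{2}$$

Adding (1) and (2) gives the lemma. ∎

Lemmas 12 and 13 prove Theorem 5.

**Remark 14.** As in [14], the output matches every resident who is matched in a stable matching. To see this, free all remaining residents and continue the proposal steps until none is possible. Then $S$ is a stable matching of the whole instance. A resident unmatched in $M$ had already exhausted her list, so she is unmatched in $S$. By Proposition 9, she is unmatched in every stable matching.

## 4 Discussion

Krishnaa et al. ask for a better approximation guarantee for MAXEFM. Theorem 3 limits what is possible: unless $\mathsf P=\mathsf{NP}$, no constant factor can be achieved, even with resident lists of length two, and even with quotas at most one. They also ask for the approximation threshold of MAXRSM. The arguments here place it between $(6-\sqrt2)/4$ and $3/2$, assuming $\mathsf P\ne\mathsf{NP}$, and do not determine it.

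## References

1. S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM* 45(1), 1998.
2. G. Csáji. A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems. arXiv:2304.02558.
3. I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? *STOC* 2018.
4. I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.* 162, 439–485, 2005.
5. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69(1), 1962.
6. D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Appl. Math.* 11(3), 223–232, 1985.
7. H. Goko, K. Makino, S. Miyazaki and Y. Yokoi. Maximally satisfying lower quotas in the hospitals/residents problem with ties. *STACS* 2022.
8. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
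9. M. M. Halldórsson, K. Iwama, S. Miyazaki and H. Yanagisawa. Improved approximation results for the stable marriage problem. *ACM Trans. Algorithms* 3(3), 2007.
10. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
11. S. Khot, D. Minzer and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. *STOC* 2017.
12. S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198(1), 1–92, 2023.
13. Z. Király. Linear time local approximation algorithm for maximum stable marriage. *Algorithms* 6(3), 2013.
14. P. Krishnaa, G. Limaye, M. Nasre and P. Nimbhorkar. Envy-freeness and relaxed stability under lower quotas. arXiv:1910.07159.
15. P. Krishnaa, G. Limaye, M. Nasre and P. Nimbhorkar. Envy-freeness and relaxed stability: hardness and approximation algorithms. *J. Comb. Optim.*, 2023.
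16. G. Limaye. Envy-freeness and relaxed stability for lower-quotas: a parameterized perspective. arXiv:2106.09917.
17. K. Makino, S. Miyazaki and Y. Yokoi. Incomplete list setting of the hospitals/residents problem with maximally satisfying lower quotas. arXiv:2203.06660.
18. M. Nasre, P. Nimbhorkar and K. Ranjan. Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325.
19. A. E. Roth. On the allocation of residents to rural hospitals: a general property of two-sided matching markets. *Econometrica* 54(2), 1986.
20. Y. Yokoi. Envy-free matchings with lower quotas. *Algorithmica* 82(2), 2020.
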